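# THE EXACT COST OF NOISY WEIGHT SELECTION IN ALIGNED MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In stochastic aligned multi-objective optimization, the DUNAMOO algorithm chooses objective weights from one minibatch of size $N$ and uses them at the next step. Its known guarantee ends at a residual of order $N^{-1/2}$. We determine its worst-case error up to constants, for every law of the loss noise. If loss contrasts have a bounded $p$th moment, the worst-case floor has order $N^{-(1-1/p)}$, with constants independent of the number $m$ of objectives. For bounded contrasts it is therefore $1/N$. The floor is approached slowly. If $A$ is the error with exact losses, the transient scales as $A^{1/(m-1)}$ for $m\ge3$ objectives, and as $1/\sqrt{\log(1/A)}$ when $m$ is unrestricted. The dimension-free bound rests on a small-ball inequality for non-symmetric random vectors, which we derive from the recently proved Komlós conjecture. Finally, a ridge term removes the floor under second moments alone and gives error of order $A^{1/3}$. With noisy gradients, no rule that selects weights from one batch's mean losses and gradients does better uniformly in $m$.

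## 1 INTRODUCTION

Several training losses can describe the same target. Aligned multi-objective optimization (AMOO) models this by assuming that the objectives have a common minimizer (Efroni et al., 2025). Giving weight to objectives with large remaining gaps then yields rates that do not depend on their number (Kretzu et al., 2025).

Anonymous (2026) carries this approach to minibatch feedback. Their algorithm, DUNAMOO, solves a quadratic program (QP) over the simplex and delays the resulting weight by one step. Its guarantee contains a residual of order $N^{-1/2}$, the typical error of a minibatch loss. An example with $N=1$ shows that the method can stall. Their analysis does not determine how the stall depends on the batch size, or how the method behaves below the residual.

> *What happens to delayed weighting once every objective gap is smaller than the noise in the losses?*

Alignment and delay make the typical batch the wrong thing to study. A badly chosen weight wastes a step, but its mean update never increases the distance to the common minimizer. A well chosen weight makes progress. Rare accurate batches therefore accumulate. The floor is set by the best possible batch, and the speed by how often good batches occur.

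This leaves three things to establish. The first is that the frequency of good batches determines the error. The second is how accurate a batch can be, and how often. The third is whether another rule can avoid waiting for such batches. Section 5.2 takes them in turn.

**Contributions.**

- **A characterization for every noise law.** One explicit functional of the loss noise gives DUNAMOO's worst-case error up to universal constants (Theorem 1).
- **The exact floor and transient.** We evaluate the worst case over moment classes, both for fixed $m$ and uniformly in $m$ (Theorem 2). The bounds match at every batch size, horizon and admissible constant step.
- **An optimal one-batch selector.** A tuned ridge, previously analyzed as an additional error, removes the floor. A lower bound for all one-batch rules matches its rate (Theorem 3).

## 2 RELATED WORK

**Aligned optimization.** Efroni et al. (2025) and Kretzu et al. (2025) assume exact feedback. The closest work is Anonymous (2026), whose Corollary 1 is the best maximum-gap bound for DUNAMOO known to us. We reuse its descent, transport and first-order optimality arguments. Our hard instances develop the opposed noisy objectives of its Proposition A.2 and the random-phase noise of its Proposition A.3.

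**Stochastic minimax methods.** Methods that accumulate losses in a dual variable attain $K^{-1/2}$ rates under boundedness assumptions (Nemirovski et al., 2009; Liu et al., 2026). They retain information across batches, so our lower bounds do not apply to them, and we do not improve their rates. Levy et al. (2020) analyze the bias of robust weights computed and applied on the same batch, including quadratically penalized weights. Delayed weights have no such bias.

**Discrepancy and small-ball probabilities.** Guo et al. (2026) proved the Komlós conjecture, and Karingula & Lovett (2026) gave an elementary proof. Akbas & Sra (2026, Corollary 4.1) count low-discrepancy signings, which gives the Rademacher case of our Proposition B.1. Loss noise need not be symmetric, so we extend the bound to arbitrary bounded independent centered vectors. The extension is a probabilistic form of the classical halving argument of Lovász et al. (1986). In fixed dimension, Beck (1983) bounded small-ball probabilities of signed sums from below by Fourier analysis; see also He et al. (2024). Proposition B.2 uses Fourier analysis for non-symmetric sums near a ray.

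## 3 PRELIMINARIES

**Notation.** The simplex in $\mathbb R^m$ is $\Delta_m$, its vertices are $e_i$, and $P=I-\mathbf 1\mathbf 1^\top/m$. Unmarked norms are Euclidean. The symbols $c,C$ denote positive constants, and $\asymp$ denotes equality up to such constants. They are universal unless stated otherwise.

### 3.1 ALIGNED OBJECTIVES

**Assumption 1 (Smooth aligned objectives).** The functions $f_i(x)=\mathbb E\ell_i(x;\mathsf Z)$, $i\in[m]$, are convex and $\beta$-smooth on $\mathbb R^n$. They have a common minimizer $x_\star$ with $\|x_0-x_\star\|^2\le V_0$, where $V_0>0$.

Write $\Delta_i(x)=f_i(x)-f_i(x_\star)$, $\Delta_w=\sum_iw_i\Delta_i$ and $M=\max_i\Delta_i$. The optimal values are known.

### 3.2 STOCHASTIC FEEDBACK

**Assumption 2 (Gradient noise).** Each sample gradient $\nabla\ell_i(x;\mathsf Z)$ is unbiased, with variance at most $\sigma_{\rm g}^2$ at every $x$.

Let $r(x;\mathsf Z)=(\ell_i(x;\mathsf Z)-f_i(x))_i$. Its projection $Pr$ is the *loss contrast*.

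**Assumption 3 (Loss contrasts).** For some $p\in[2,\infty]$ and $\nu_p\ge\nu>0$, the variable $\|Pr(x;\mathsf Z)\|$ has $L^2$ norm at most $\nu$ and $L^p$ norm at most $\nu_p$, at every $x$.

The case $p=2$ is the assumption of Anonymous (2026).

## 4 WEIGHT SELECTION FROM ONE MINIBATCH

Throughout, $0<\eta\le1/\beta$ and $K\ge2$.

**Algorithm 1** (DUNAMOO with ridge $\Lambda\ge0$; Anonymous, 2026). Set $w_0=\mathbf 1/m$. For $k=0,1,\dots$:

1. Draw $N$ fresh i.i.d. samples. At $x_k$, form the batch-mean gaps $\widehat\Delta_k\in\mathbb R^m$ and gradients $\widehat J_k=[\widehat g_{k,1},\dots,\widehat g_{k,m}]$.
2. Set $x_{k+1}=x_k-\eta\widehat J_kw_k$.
3. Choose measurably
$$w_{k+1}\in\arg\max_{w\in\Delta_m}\big\{2\widehat\Delta_k^\top w-\eta\|\widehat J_kw\|^2-\Lambda\|w\|^2\big\}.$$

The output is $\bar x_K=K^{-1}\sum_{k<K}x_k$. The basic algorithm has $\Lambda=0$. We write $\mathcal F_k$ for the history before batch $k$ and $\mathbb E_k$ for expectation given $\mathcal F_k$.

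**Scales.** Put
$$\sigma=\frac{\sigma_{\rm g}}{\sqrt N},\qquad s=\frac{\nu}{\sqrt N},\qquad D^2=V_0+K\eta^2\sigma^2,\qquad A=\frac{D^2}{\eta K}=\frac{V_0}{\eta K}+\eta\sigma^2 .$$
Here $A$ is the usual error bound for SGD on one objective. At the tuned step $\eta=\min\{1/(2\beta),\sqrt{V_0}/(\sigma\sqrt K)\}$, we have $D^2\asymp V_0$ and $A\asymp\beta V_0/K+\sigma\sqrt{V_0/K}$. The earlier guarantee reads $\mathbb EM(\bar x_K)=O(A+s)$.

**Definition 1 (Selection profile).** Let $\delta(x)$ be the mean of $N$ independent copies of $r(x;\mathsf Z)$. For $t\ge0$, define
$$\Pi(t)=\inf_x\min_{j\in[m]}\mathbb P\Big(\max_i\delta_i(x)\le\delta_j(x)+t\Big),\qquad \Psi=\inf_{t\ge0}\Big\{t+\frac{A}{\Pi(t)}\Big\}.$$

Thus every objective has probability at least $\Pi(t)$ of being handicapped by at most $t$. The profile depends only on the laws of the contrasts.

## 5 CONVERGENCE ANALYSIS

### 5.1 MAIN CONVERGENCE THEOREMS

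**Theorem 1 (The profile determines the error).** *Run Algorithm 1 with $\Lambda=0$.*

*(i) Under Assumptions 1–2, $\ \mathbb EM(\bar x_K)\le27\min\{\beta D^2,\Psi\}$.*

*(ii) Let $\xi$ be any centered random vector in $\mathbb R^m$. There is an instance satisfying Assumptions 1–2, with convex quadratic sample losses and contrast distributed as $P\xi$ at every $x$, on which $\mathbb EM(\bar x_K)\ge c\min\{\beta D^2,\Psi\}$ for every tie rule.*

Let $\mathcal R_m$ be the supremum of $\mathbb EM(\bar x_K)$, for $\Lambda=0$, over instances with $m$ objectives satisfying Assumptions 1–3. Define
$$F=\min\Big\{\frac{\nu}{\sqrt N},\ \frac{\nu_p}{N^{1-1/p}}\Big\}.$$

**Theorem 2 (Exact worst-case error of DUNAMOO).** *With universal constants,*
$$\sup_m\mathcal R_m\asymp\min\Big\{\beta D^2,\ A+\frac{s}{\sqrt{\log(2+s/A)}}+F\Big\}.\tag{1}$$
*For each $m\ge3$, with constants depending only on $m$,*
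$$\mathcal R_m\asymp\min\Big\{\beta D^2,\ A+\big(As^{m-2}\big)^{1/(m-1)}+F\Big\}.\tag{2}$$

**What the terms mean.** Apart from the trivial cap $\beta D^2$, only $F$ survives as $A\to0$. For $p=2$ it equals $s$, so the earlier residual cannot be improved under second moments alone. Every higher moment improves its order, and bounded contrasts give $\nu_\infty/N$.

The middle terms measure the wait for good batches. With exact gradients, $A$ has order $1/K$. Between $s$ and $F$, the worst-case error then decays as $K^{-1/2}$ for three objectives and as $K^{-1/7}$ for eight. Without a bound on $m$, reaching an error $\epsilon$ with $F\ll\epsilon\ll s$ takes a horizon exponential in $s^2/\epsilon^2$.

### 5.2 PROOF SKETCH

**1. Reduce the dynamics to the profile.** Any delayed selector has average selected gap at most $6A$. When the worst objective is handicapped by at most $t$, the QP retains a gap of roughly $M/4-t$. On all other batches the retained gap is nonnegative. This gives $M\lesssim t+A/\Pi(t)$. Conversely, we make the most handicapped objective the only informative one. Its weight is then exactly zero on most batches.

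**2. Find and count accurate batches.** Assumption 3 controls Euclidean norms, whereas selection depends on the largest coordinate. The Komlós theorem connects these norms by balancing signs. To create signs from non-symmetric noise, we start with a much larger batch and halve it repeatedly. Early halvings may be coarse, so the logarithmic probability costs form a geometric series. In fixed dimension, the good event contains a tube around a ray in the $(m-1)$-dimensional contrast space. Its $m-2$ transverse directions produce the exponent in Eq. (2).

**3. Spread the weight.** A ridge $\Lambda$ absorbs the selected loss error at a cost $s^2/\Lambda$, while diluting a gap $M$ to about $M^2/(M+\Lambda)$. Balancing these effects gives a cube root.

### 5.3 RIDGE REGULARIZATION REMOVES THE FLOOR

A *one-batch selector* replaces line 3 by any measurable rule $w_{k+1}=\Phi_k(\widehat\Delta_k,\widehat J_k,\Omega)\in\Delta_m$, where the seed $\Omega$ is independent of the data. The rule may depend on $m$, $K$ and all problem constants.

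**Theorem 3 (Optimal one-batch selection).** *Take $p=2$ and put $U=(As^2)^{1/3}$.*

*(i) Under Assumptions 1–3, Algorithm 1 with $\Lambda>0$ satisfies*
$$\mathbb EM(\bar x_K)\le25A+5\sqrt{\Lambda A}+s^2/\Lambda .$$
*For $\Lambda=s^2/U$, its error is at most $\min\{\beta D^2,\,25A+6U\}$.*

*(ii) If $U\le\sigma D$, then every one-batch selector has $\mathbb EM(\bar x_K)\ge c\min\{\beta D^2,\,A+U\}$ on some instance satisfying Assumptions 1–3 with $m=\lceil U/A\rceil$.*

For $\sigma>0$ and the tuned step, the condition in (ii) holds for all large $K$. The optimal one-batch rate, uniformly in $m$, is then $K^{-1/6}$ at any fixed batch size.

### 5.4 THE TWO-PHASE RESIDUAL

Theorem A.1 of Anonymous (2026) assumes self-concordance and mixture curvature $\mu_{\rm L}>0$. It accepts any certificate $\mathbb E_k\Delta_{w_{k+1}}(x_k)\ge\chi M(x_k)-\varepsilon$, and its residual is asymptotic to $4\varepsilon/(\chi\mu_{\rm L})$ as $\eta\to0$.

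Equation (4) below supplies $\chi=\Pi(t)/4$ and $\varepsilon=t\Pi(t)+\frac34\eta\sigma^2$. Equation (8) with $b=N$ permits $t=O(F)$. The limiting residual thus improves from $4s/\mu_{\rm L}$ to $O(F/\mu_{\rm L})$. The price is a certified contraction rate that can be exponentially small in $N$.

## 6 ANALYTIC INSTANCES

**Exchangeable noise.** If the coordinates of $r(x;\mathsf Z)$ are exchangeable, then $\Pi(0)\ge1/m$. The error is at most $27mA$, however large the loss variance is.

**Parity of the batch size.** The stalling example of Anonymous (2026) has $r=(aZ,-aZ,0)$ for a random sign $Z$. For even $N$, all three errors vanish with probability at least $(2N)^{-1/2}$. The error is then at most $27\sqrt{2N}A$, and there is no floor. For odd $N$, $\Pi(t)=0$ exactly when $t<a/N$. The floor for this noise law disappears at $N=2$ and returns at $N=3$.

## 7 CONCLUSION

What happens once every gap is below the loss noise? DUNAMOO continues to progress on rare accurate batches, down to a floor set by how well $N$ samples can balance. A ridge replaces this wait by steady progress, at the best rate available from one batch uniformly in $m$. Our matching bounds concern constant steps and averaged iterates. We have not tracked the constants in Eq. (2), so the crossover between Eqs. (1) and (2) remains open.

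## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been formally verified, and no numerical experiments were run.

## APPENDIX GUIDE

Appendices A, B and C prove Theorems 1, 2 and 3, respectively. Beyond textbook facts, the only external result used is the Komlós theorem, stated in Appendix B.1.

## A THE SELECTION PROFILE

### A.1 PROGRESS AND SELECTION

The next two lemmas adapt arguments of Anonymous (2026).

**Lemma A.1 (Average selected gap).** *Under Assumptions 1–2, any $\mathcal F_k$-measurable weights $w_k\in\Delta_m$ satisfy*
$$\frac1K\sum_{k<K}\mathbb E\Delta_{w_{k+1}}(x_k)\le6A,\qquad \mathbb EM(\bar x_K)\le\frac{\beta D^2}2 .$$

*Proof.* For $g=\nabla\Delta_w(x)$, smooth convexity gives $\|g\|^2\le2\beta\Delta_w(x)$ and $\langle g,x-x_\star\rangle\ge\Delta_w(x)+\|g\|^2/(2\beta)$. The update is conditionally unbiased with variance at most $\sigma^2$. Since $\eta\beta\le1$,
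$$\mathbb E_k\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-2\eta\Delta_{w_k}(x_k)+\eta^2\sigma^2,$$
$$\beta\,\mathbb E_k\|x_{k+1}-x_k\|^2\le2\Delta_{w_k}(x_k)+\eta\sigma^2 .$$
The first inequality gives $\mathbb E\|x_k-x_\star\|^2\le D^2$ for $k\le K$, and hence the second claim. It also gives $\sum_{k\le K}\mathbb E\Delta_{w_k}(x_k)\le KA$.

Smoothness and Young's inequality give $\Delta_w(x)\le\frac32\Delta_w(y)+\frac32\beta\|x-y\|^2$ for all $w,x,y$. Apply this to $(w_{k+1},x_k,x_{k+1})$ and sum. The expected total is at most $\frac32(KA+2KA+KA)$. ∎

**Lemma A.2 (Selection inequality).** *Fix a step and omit its index. Let $W$ be the selected weight, and let $j$ be the first index with $\Delta_j(x)=M(x)$. Then*
$$M-\Delta_W\le\delta^\top W-\delta_j+\tfrac\eta4\|\widehat g_j\|^2+\Lambda\big(W_j-\|W\|^2\big).\tag{3}$$

*Proof.* First-order optimality in the direction $e_j-W$ gives
$$\widehat\Delta_j-\widehat\Delta^\top W\le\eta\langle\widehat JW,\widehat g_j-\widehat JW\rangle+\Lambda(W_j-\|W\|^2).$$
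Use $\langle u,v-u\rangle\le\|v\|^2/4$ and $\widehat\Delta_i=\Delta_i+\delta_i$. ∎

### A.2 PROOF OF THEOREM 1(i)

Condition on $\mathcal F_k$, which fixes $j$, and put $z=\widehat g_j-\nabla f_j(x_k)$. Then
$$\|\widehat g_j\|^2\le\tfrac32\|\nabla f_j\|^2+3\|z\|^2\le3\beta M+3\|z\|^2 .$$
On the event $E=\{\max_i\delta_i\le\delta_j+t\}$, Eq. (3) gives $\Delta_W\ge M/4-t-\frac34\eta\|z\|^2$. Since $\Delta_W\ge0$ on every batch,
$$\Delta_W\ge\mathbf 1_E\,(M/4-t)_+-\tfrac34\eta\|z\|^2 .$$
Taking expectations requires no independence between $E$ and $z$, and yields
$$\mathbb E_k\Delta_{w_{k+1}}(x_k)\ge\Pi(t)\big(M(x_k)/4-t\big)-\tfrac34\eta\sigma^2 .\tag{4}$$
Average over $k<K$. Convexity of $M$ and Lemma A.1 give $\mathbb EM(\bar x_K)\le4t+27A/\Pi(t)$. Lemma A.1 also gives the cap. ∎

### A.3 PROOF OF THEOREM 1(ii)

Put $\theta=10^{-3}$.

**Lemma A.3 (A rarely used objective stays unsolved).** *Let $n=1$, $x_0=\sqrt{V_0}$, $f_j(x)=hx^2/2$ with $h>0$, and $f_i=0$ for $i\ne j$. Suppose*
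$$x_{k+1}=x_k-\eta(hw_{k,j}x_k+\zeta_k+\zeta_k').$$
*Given $\mathcal F_k$, let $\zeta_k\sim\mathcal N(0,\sigma^2/2)$, and let $\zeta_k'$ be centered with variance at most $\theta^2\sigma^2$. Suppose $\mathbb E_kw_{k+1,j}\le\varphi_k$ whenever $|x_k|\le5D$, where $\varphi_k\ge0$ and*
$$\eta h\Big(1+\sum_{k<K}\mathbb E\varphi_k\Big)\le\theta.\tag{5}$$
*Then $\mathbb EM(\bar x_K)\ge hD^2/4096$.*

*Proof.* Let $y_k=x_0-\eta\sum_{l<k}\zeta_l$. Its average $\bar y_K$ is Gaussian with mean $\sqrt{V_0}$ and variance
$$\frac{\eta^2\sigma^2(K-1)(2K-1)}{12K}\ge\frac{K\eta^2\sigma^2}{16}.$$
With probability at least $0.3$ it lies half a standard deviation or more above its mean, and then $\bar y_K\ge D/8$. By Kolmogorov's inequality, $\max_{k\le K}|y_k|\le4D$ except with probability $1/18$.

Let $\tau$ be the first $k$ with $|x_k|>5D$. For $k\le K\wedge\tau$,
$$|x_k-y_k|\le H:=5D\eta h\sum_{l<K\wedge\tau}w_{l,j}+\max_{k'\le K}\Big|\eta\sum_{l<k'}\zeta'_l\Big| .$$
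Since $\tau>l+1$ implies $|x_l|\le5D$, Eq. (5) bounds the mean of the first term by $5\theta D$. Doob's inequality bounds that of the second by $2\theta D$. Thus $\mathbb P(H>D/16)\le0.112$.

The three good events hold together with probability greater than $1/8$. On their intersection $|x_{K\wedge\tau}|<5D$, so $\tau>K$ and $\bar x_K\ge D/16$. ∎

To prove the theorem, take $t=\Psi/2$. The definition of $\Psi$ gives $\Pi(t)\le2A/\Psi$. Let $j$ attain the minimum in $\Pi(t)$. With an independent standard Gaussian $G$, set
$$\ell_i(x)=\mathbf 1_{\{i=j\}}\frac{hx^2}2+\xi_i+\frac{\sigma_{\rm g}}{\sqrt2}Gx,\qquad h=\frac\theta4\min\Big\{\beta,\frac\Psi{D^2}\Big\}.$$
The contrast is $P\xi$, and the update has the form in Lemma A.3 with $\zeta'_k=0$.

If $W_j>0$, the $j$th partial derivative of the score at $W$ is maximal. For $i\ne j$, this means
$$\delta_i-\delta_j\le hx^2/2-\eta hx(W_jhx+\zeta)\le hx^2/2+h|x|\,\eta|\zeta| .$$
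When $|x|\le5D$ and $\eta|\zeta|\le D$, the right side is at most $18hD^2\le t$. Chebyshev's inequality gives $\mathbb P(\eta|\zeta|>D)\le1/K$. We may therefore take $\varphi_k=2A/\Psi+1/K$. Since $\eta KA=D^2$, the left side of Eq. (5) is $2\eta h+2hD^2/\Psi\le\theta$. Lemma A.3 finishes the proof. ∎

## B SMALL-BALL INEQUALITIES

In Appendices B.1–B.2, the vectors $Y_1,\dots,Y_N\in\mathbb R^d$ are independent and centered, with $\|Y_a\|\le B$ and $\sum_a\mathbb E\|Y_a\|^2\le v^2$, where $B,v>0$. Write $S=\sum_aY_a$.

### B.1 A DIMENSION-FREE BOUND

**Komlós theorem** (Guo et al., 2026, Theorem 1.1). *Any finite family of vectors of Euclidean norm at most one has a signed sum of $\ell_\infty$ norm less than $3\sqrt{2\pi}<8$.*

**Proposition B.1.** *For every integer $b\ge1$,*
$$\mathbb P\big(\|S\|_\infty\le24B+160v/\sqrt b\,\big)\ge e^{-10b}.$$

Taking randomly signed fixed vectors and $b\to\infty$ recovers the Komlós theorem up to its constant.

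*Proof.* **Random signs.** Let fixed vectors $u_i$ satisfy $\|u_i\|\le B'$ and $\sum_i\|u_i\|^2\le Q$. We claim that independent uniform signs satisfy
$$\mathbb P\Big(\Big\|\sum_i\epsilon_iu_i\Big\|_\infty\le8\sqrt2\,\big(\sqrt{Q/b}+B'\big)\Big)\ge4^{-b}.\tag{6}$$
Discard zero vectors and group the rest consecutively, closing a group when its squared norms total at least $Q/b$. There are at most $b$ groups, each with total at most $Q/b+B'^2$.

Write each sign as the product of an individual sign and a sign for its group, all independent. By Markov's inequality and independence, with probability at least $2^{-b}$ every group sum has squared norm at most $2(Q/b+B'^2)$. The Komlós theorem then supplies a good choice among at most $2^b$ choices of group signs. This proves Eq. (6).

**One halving.** Take independent copies $Y_{a,1},Y_{a,2},\dots$ of each $Y_a$, and put
$$S_\ell=2^{-\ell}\sum_a\sum_{i\le2^\ell}Y_{a,i},\qquad T_\ell=2^{-\ell}\sum_a\sum_{i\le2^\ell}\|Y_{a,i}\|^2 .$$
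For $i\le2^\ell$, swap $Y_{a,i}$ with $Y_{a,i+2^\ell}$ when an independent uniform sign $\epsilon_{a,i}$ is negative. This preserves the law of the array. The swapped quantities satisfy $T_\ell^\epsilon+T_\ell^{-\epsilon}=2T_{\ell+1}$ and
$$S_\ell^\epsilon=S_{\ell+1}+\sum_{a,i}\epsilon_{a,i}u_{a,i},\qquad u_{a,i}=2^{-\ell-1}(Y_{a,i}-Y_{a,i+2^\ell}).$$
Moreover, $\|u_{a,i}\|\le2^{-\ell}B$ and $\sum\|u_{a,i}\|^2\le2^{-\ell}T_{\ell+1}$.

Condition on an array with $T_{\ell+1}\le4v^2$, and apply Eq. (6) with $b_\ell=\lceil b2^{-\ell/2}\rceil$. With probability at least $4^{-b_\ell}$,
$$\|S^\epsilon_\ell-S_{\ell+1}\|_\infty\le\rho_\ell:=8\sqrt2\,\big(2^{1-\ell/4}v/\sqrt b+2^{-\ell}B\big).$$
This event is invariant under $\epsilon\mapsto-\epsilon$. At least half of it therefore also has $T_\ell^\epsilon\le T_{\ell+1}$. For every $t\ge0$, we obtain
$$\mathbb P\big(\|S_\ell\|_\infty\le t+\rho_\ell,\ T_\ell\le4v^2\big)\ge8^{-b_\ell}\,\mathbb P\big(\|S_{\ell+1}\|_\infty\le t,\ T_{\ell+1}\le4v^2\big).$$

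**Iteration.** Let $L=\lceil\log_2b\rceil\le b-1$. By Markov's inequality, $\|S_L\|\le2v/\sqrt b$ and $T_L\le4v^2$ hold together with probability at least $1/2$. Iterate down to $S_0$, which has the law of $S$. Geometric summation gives
$$2v/\sqrt b+\sum_{\ell<L}\rho_\ell\le24B+160v/\sqrt b,\qquad \sum_{\ell<L}b_\ell\le3.5b+L\le4.5b-1 .$$
The resulting probability is at least $8^{-4.5b}\ge e^{-10b}$. ∎

### B.2 A TUBE BOUND IN FIXED DIMENSION

**Proposition B.2.** *For every unit vector $e\in\mathbb R^d$ and every $t\ge C_dB$,*
$$\mathbb P\big(\operatorname{dist}(S,\mathbb R_+e)\le t\big)\ge c_d\min\{1,t/v\}^{d-1}.$$

*Proof.* Constants here depend on $d$. Assume first that $B\le1$. Let $\Sigma=\operatorname{Cov}S$, $\Gamma=I+\Sigma$, $\omega=(\det\Gamma)^{-1/2}$ and $G\sim\mathcal N(0,\Sigma)$.

**Gaussian comparison.** For $\|u\|\le1$, put $q_a=\mathbb E\langle u,Y_a\rangle^2\le B^2$ and $q=\sum_aq_a=u^\top\Sigma u$. By Taylor expansion, $\mathbb E\exp(\mathrm i\langle u,Y_a\rangle)$ and $\exp(-q_a/2)$ differ by at most $Bq_a/3$. Both have modulus at most $\exp(-q_a/3)$. Telescoping the products gives
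$$\big|\mathbb E\exp(\mathrm i\langle u,S\rangle)-\exp(-q/2)\big|\le Bq\exp(-q/3)\le3B\exp(-q/6).$$
Since $q\ge u^\top\Gamma u-1$, the integral of $\exp(-q/6)$ over the unit ball is at most $C\omega$. Let $\psi$ be a Schwartz function whose Fourier transform is supported in that ball. Fourier inversion gives, uniformly in $y$,
$$|\mathbb E\psi(G-y)|\le C_\psi\omega,\qquad|\mathbb E\psi(S-y)-\mathbb E\psi(G-y)|\le C_\psi B\omega .\tag{7}$$

**A local lower bound.** Suppose $y^\top\Gamma^{-1}y\le1$. In an eigenbasis of $\Sigma$ with eigenvalues $\lambda_i^2$, we have $|y_i|\le1+\lambda_i$. The interval $[y_i-2,y_i+2]$ thus contains an interval of radius one centered within $\lambda_i$ of zero. Its Gaussian probability is at least $c(1+\lambda_i^2)^{-1/2}$. Hence $\mathbb P(\|G-y\|\le2\sqrt d)\ge c\omega$.

Fix a Schwartz function $\kappa\ge0$ with Fourier support in the unit ball and $\kappa\ge1$ on $\{\|z\|\le2\sqrt d\}$. One can take the square of a suitably dilated real function with smooth, compactly supported transform. Put
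$$\psi(z)=(1-\|z\|^2/\rho^2)\,\kappa(z).$$
Multiplication by a polynomial does not enlarge Fourier support. Applying Eq. (7) to $\|z\|^2\kappa(z)$ gives $\mathbb E\psi(G-y)\ge(c-C/\rho^2)\omega$. Fix $\rho=\rho(d)$ so that this is at least $c\omega/2$.

By Eq. (7) again, $\mathbb E\psi(S-y)\ge c\omega/4$ whenever $B\le B_0(d)$. Since $\psi\le\|\kappa\|_\infty\mathbf 1_{\{\|z\|\le\rho\}}$, we conclude that $\mathbb P(\|S-y\|\le\rho)\ge c'\omega$.

**Integration along the ray.** Integrate this bound over $y=\alpha e$ for $0\le\alpha\le(e^\top\Gamma^{-1}e)^{-1/2}$. Each value of $S$ contributes an interval of length at most $2\rho$. Therefore
$$2\rho\,\mathbb P\big(\operatorname{dist}(S,\mathbb R_+e)\le\rho\big)\ge c'\big(\det\Gamma\cdot e^\top\Gamma^{-1}e\big)^{-1/2}\ge c'(1+v^2)^{-(d-1)/2}.$$
The last step uses Cramer's rule: the product in parentheses is the determinant of $\Gamma$ compressed to $e^\perp$. For general $B$ and $t\ge\rho B/B_0$, apply this bound to the vectors $\rho Y_a/t$. ∎

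### B.3 PROOF OF THEOREM 2

By Theorem 1, it suffices to bound the largest value of $\Psi$ allowed by Assumption 3. Put $L=\log(2+s/A)$ and $U_m=(As^{m-2})^{1/(m-1)}$.

**Truncation.** Fix $x$, and let $X=Pr(x;\mathsf Z)$ and $H=\sqrt2NF$. The moment bound that attains the minimum in $F$ gives
$$\mathbb P(\|X\|>H)\le\frac1{2N},\qquad\mathbb E\big[\|X\|\mathbf 1_{\{\|X\|>H\}}\big]\le\frac H{2N}.$$
With probability at least $1/2$, all $N$ samples have norm at most $H$. Conditional on this event they are i.i.d., with a mean $\mu$ satisfying $\|\mu\|\le\sqrt2F$. Thus $P\delta=\mu+S$, where the vectors $Y_a=(X_a-\mu)/N$ satisfy the standing hypotheses with $B=3F$ and $v=\sqrt2s$.

**Upper bound in Eq. (1).** We have $\max_i\delta_i-\delta_j\le2\|\mu\|+2\|S\|_\infty$. Proposition B.1 gives
$$\Pi\big(C(F+s/\sqrt b)\big)\ge\tfrac12e^{-10b}.\tag{8}$$
Choose $b=\lceil L/20\rceil$. Then $Ae^{10b}\le e^{10}(2A+s)e^{-L/2}\le e^{10}(2A+s/\sqrt L)$. Hence $\Psi\le C(A+s/\sqrt L+F)$.

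**Upper bound in Eq. (2).** On the ray $\mathbb R_+Pe_j$, coordinate $j$ is maximal. It follows that
$$\max_i\delta_i-\delta_j\le3F+2\operatorname{dist}(S,\mathbb R_+Pe_j).$$
Apply Proposition B.2 in $\mathbf 1^\perp$, where $d=m-1$. For $t\ge C_mF$, it gives $\Pi(3F+2t)\ge c_m\min\{1,t/s\}^{m-2}$. Taking $t=C_mF+U_m$ yields $\Psi\le C'_m(A+U_m+F)$.

**Lower bounds.** Always $\Psi\ge A$. Since $\Pi$ is nondecreasing, also $\Psi\ge\min\{t,A/\Pi(t)\}$ for every $t$. It suffices to give one admissible law for each remaining term. In each case we test the last coordinate, which is zero. Below, the $Z_i$ are independent uniform signs and $R$ is a sum of $N$ such signs.

*The floor.* For $m\ge3$, let $I$ be Bernoulli with mean $1/(2N)$, and take
$$\xi=\frac{NF}2\Big(I-\frac1{2N}\Big)(1,-1,0,\dots,0).$$
For $q\ge2$, the $L^q$ norm of $\|\xi\|$ is at most $FN^{1-1/q}$, so Assumption 3 holds. On every batch, $|\delta_1|=\frac F2|\sum_aI_a-\frac12|\ge F/4$. Thus $\Pi(t)=0$ for $t<F/4$, and $\Psi\ge F/4$.

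*The logarithmic term.* Let $d=\lceil12L\rceil$ and $m=2d+1$, and take
$$\xi=\frac\nu{\sqrt{2d}}(Z_1,\dots,Z_d,-Z_1,\dots,-Z_d,0).$$
Then $\|\xi\|=\nu$. For $t=s/(2\sqrt d)$, the Paley–Zygmund inequality and $\mathbb ER^4\le3N^2$ give
$$\Pi(t)\le\mathbb P(R^2\le N/2)^d\le(11/12)^d\le e^{-L}\le A/s .$$
Hence $\Psi\ge t\ge cs/\sqrt L$.

*The polynomial term.* Since $F\ge\nu/N$, we may assume $U_m\ge\nu/N$. Take
$$\xi=\frac\nu m\Big(Z_1,\dots,Z_{m-2},-\sum_{i\le m-2}Z_i,\,0\Big),$$
so that $\|\xi\|\le\nu$. If every coordinate of $\delta$ is at most $t$, then each has absolute value at most $mt$, because they sum to zero. The atoms of $R$ are spaced two apart and have mass at most $N^{-1/2}$. Therefore
$$\Pi(t)\le\big(m^2t/s+N^{-1/2}\big)^{m-2}.$$
At $t=U_m$ this is at most $(2m^2U_m/s)^{m-2}$, which gives $\Psi\ge c_mU_m$. ∎

## C ONE-BATCH SELECTORS

### C.1 PROOF OF THEOREM 3(i)

In Eq. (3) we may replace $\delta$ by $P\delta$. Completing the square gives $(P\delta)^\top W-\Lambda\|W\|^2\le\|P\delta\|^2/(4\Lambda)$. Also,
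$$\mathbb E_k(P\delta)_j=0,\qquad\mathbb E_k\|P\delta\|^2\le s^2,\qquad\mathbb E_k\|\widehat g_j\|^2\le2\beta M+\sigma^2 .$$
With $a_k=\mathbb E_k\Delta_W(x_k)$ and $\varepsilon=s^2/\Lambda+\eta\sigma^2$, we obtain
$$a_k+\Lambda\,\mathbb E_kW_j\ge M/2-\varepsilon/4 .$$
All gaps are nonnegative, so $MW_j\le\Delta_W$. If $M\ge\varepsilon$, it follows that $M^2\le4a_k(M+\Lambda)$. In every case,
$$M(x_k)\le\varepsilon+4a_k+2\sqrt{\Lambda a_k}.$$
Average, and apply Jensen's inequality and Lemma A.1. This gives $\mathbb EM(\bar x_K)\le s^2/\Lambda+25A+2\sqrt{6\Lambda A}$. At $\Lambda=s^2/U$, both $s^2/\Lambda$ and $\sqrt{\Lambda A}$ equal $U$. ∎

### C.2 PROOF OF THEOREM 3(ii)

If $U\le A$, then $m=1$, all selectors coincide, and Theorem 1(ii) applies. Assume $U>A$, so that $mU^2\le2U^3/A=2s^2$. We hide one informative objective in noise whose density changes little under shifts, a device familiar from differential privacy (Hardt & Talwar, 2010).

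**The instance.** Let $(a_i,b_i)$, $i\in[m]$, be independent copies of $N\sqrt{2T}\,g$. Here $T$ is Gamma with shape $3/(2N)$ and unit scale, and $g\sim\mathcal N(0,I_2)$ is independent of $T$. This law is rotation invariant, with coordinate variance $3N$. The mean of $N$ copies has characteristic function $(1+\|u\|^2)^{-3/2}$, and hence density $e^{-\|z\|}/(2\pi)$.

Put
$$\alpha=\frac s{\sqrt{3m}},\qquad\gamma=\frac{\theta\sigma}{\sqrt3},\qquad h=\frac\theta{20}\min\Big\{\beta,\frac U{D^2}\Big\}.$$
With further independent standard Gaussians $G,G'$, define
$$\ell_i(x)=\mathbf 1_{\{i=j\}}\frac{hx^2}2+\frac{\sigma_{\rm g}}{\sqrt2}(G\cos x+G'\sin x)+\alpha\Big(a_i\cos\frac{\gamma x}\alpha+b_i\sin\frac{\gamma x}\alpha\Big).$$
The contrast has second moment at most $3Nm\alpha^2=\nu^2$. The gradient variance is $(\frac12+\theta^2)\sigma_{\rm g}^2$. Thus Assumptions 1–3 hold with $x_0=\sqrt{V_0}$, and the update has the form in Lemma A.3.

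**The selector cannot identify $j$.** By rotation invariance, the feedback at $x$ has the joint law
$$(\widehat\Delta_i,\widehat g_i)=(\tilde\zeta,\zeta)+(\alpha z_{i,1},\gamma z_{i,2})+\mathbf 1_{\{i=j\}}(hx^2/2,\,hx).$$
Here $(\tilde\zeta,\zeta)\sim\mathcal N(0,\sigma^2I_2/2)$, the $z_i$ have density $e^{-\|z\|}/(2\pi)$, and all are independent. Let $Q_0$ be this law without the last term. It depends on neither $x$ nor $j$.

We have $U\le\sqrt6\,\alpha$ and $U\le\sigma D$. For $|x|\le5D$, the last term therefore shifts $z_j$ by a vector of norm at most
$$\frac{25hD^2}{2\alpha}+\frac{5hD}\gamma\le\frac{5\sqrt6\,\theta}8+\frac{\sqrt3}4<1 .$$
The feedback law thus has density at most $3$ with respect to $Q_0$.

Include the seed $\Omega$ in $\mathcal F_0$, and let $\bar\Phi_k=\int\Phi_k(\cdot,\Omega)\,dQ_0\in\Delta_m$. Choose $j$ with $\sum_{k<K}\mathbb E\bar\Phi_{k,j}\le K/m$. We may take $\varphi_k=3\bar\Phi_{k,j}$ in Lemma A.3, and
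$$\eta h\Big(1+\frac{3K}m\Big)\le\frac\theta{20}\Big(1+\frac{3U}{Am}\Big)\le\theta .$$
The lemma gives $\mathbb EM(\bar x_K)\ge c\min\{\beta D^2,U\}$. Since $U>A$, this proves the claim. ∎
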